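# Off-Policy Evaluation When Visits Are Triggered by the Unobserved Outcome: Sharp Thresholds for Identification and Root-N Inference

Claude

*Autonomous unpublished manuscript*

*Abstract:* Patients often seek care because of changes in their condition that are never recorded. Existing methods for evaluating a policy from such visits model this dependence or exclude it. We show that neither is necessary when the underlying condition is a Markov process and visits are frequent enough. The visit hazard may depend arbitrarily on the unobserved path, subject to a positivity condition with rate ρ. On a general state space, we characterize by an observable linear equation the rewards whose dynamics can be run backward with growth rate at most ρ. Its solution yields a Bellman equation for the integrated reward that contains no intensity weights. For finite chains with positive transition rates, this condition is also necessary for identification under every visit mechanism. If κ < ρ bounds the relaxation rates of the chain, the minimax rate for the value from N visits is N^(−1/2) when ρ > 2κ, (log N/N)^(1/2) when ρ = 2κ, and N^(−(1−κ/ρ)) when ρ < 2κ. One estimator attains all three rates and is semiparametrically efficient in the first regime.

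*Key words and phrases:* Informative observation times, Markov process, Minimax rate, Policy evaluation, Semiparametric efficiency.

## 1. Introduction

Off-policy evaluation asks what a treatment policy would achieve, using trajectories generated under another policy (Kallus and Uehara, 2022; Shi et al., 2022). In health records, a trajectory is seen only at visits. Chen et al. (2026) argued that a policy should then be scored by the discounted integral of the reward over time, since a sum over visits confuses health with attendance. They estimated this integrated reward by inverse intensity weighting under a modulated renewal model. Their argument requires the reward between two visits to be determined by the recorded history and the next recorded state.

This leaves open a basic form of outcome dependence: a patient's condition fluctuates between visits, and the patient comes in because of it. Such self-selection invalidates the usual likelihood (Grüger et al., 1991), and the available remedies restrict how it operates. Lin et al. (2004) let visits depend only on observed history. Smith et al. (2024) describe the dependence on the current outcome by a sensitivity parameter. Duffie and Glynn (2004) and Lange et al. (2015) fit parametric Markov models in which the visit intensity is a function of the current state, and Cook and Lawless (2021) model disease and visits jointly. In discrete time, Wei et al. (2026) study rewards that are missing not at random, and Díaz (2026) obtains identification from a shadow variable. To our knowledge, it has not been determined when the integrated reward can be learned without a model for the visits.

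In this paper, we answer that question for Markov outcome processes. First, we prove that under positivity the recorded process and the latent process have the same space-time harmonic functions, up to a given rate of growth. These functions impute the reward at every time between two visits, without bias, from the second visit alone. The result holds on general state spaces. For example, it identifies the entire dynamics of a jump process whose jump rate is less than half the minimum visit intensity.

Second, we show that the growth restriction cannot be weakened. For finite chains with positive transition rates, the value is identified under every admissible visit mechanism if and only if the reward has no component that relaxes faster than the positivity rate.

Finally, we determine the minimax rate for finite chains. Root-N estimation requires visits more than twice as fast as the fastest relaxation. Above this second threshold, we derive the efficiency bound and attain it.

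Several ingredients have precedents. That a harmonic function gives an unbiased estimating equation at a stopping time is Wald's (1944) identity. Related moment conditions for sampled Markov processes are due to Hansen and Scheinkman (1995), Kessler and Sørensen (1999) and Duffie and Glynn (2004). Our contribution is the converse, that the equation has no other solutions whatever the visit mechanism, together with its sharp consequences. Ben-Ari and Forghani (2019) compare bounded and positive harmonic functions of a chain and its stopped version. Our main lemma is a factorization of Wiener–Hopf type; see Kwaśnicki (2020) for a different recovery problem involving such factors. Our counterexamples realize a stopped law by an intensity depending on time and state, a device treated in generality by Sokolov (2026).

## 2. Framework

### 2.1 Value function

Visits occur at times $0=T_0<T_1<\cdots$, with gaps $X_k=T_k-T_{k-1}$ and a given initial gap $X_0$. The patient's condition $Y(t)$ takes values in a standard Borel space $\mathbb S$ and is recorded only as $S_k=Y(T_k)$. At $T_k$, an action $A_k$ is chosen from a finite set $\mathbb A$ and stays in force until the next visit. Write $Z_k=(X_k,A_k)$.

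The reward is $R(t)=r\{Y(t)\}$ for a known bounded measurable function $r$. For a discount factor $\gamma=e^{-\beta}\in(0,1)$ and a policy $\pi(a\mid s,x)$, the target is the integrated reward of Chen et al. (2026),
$$
V^\pi(s,x)=E^\pi\Big\{\int_0^\infty\gamma^tR(t)\,dt\ \Big|\ S_0=s,\ X_0=x\Big\}.
$$
The action-value function $Q^\pi(s,x,a)$ also fixes $A_0=a$, and $V^\pi(\mathcal G)$ is the average of $V^\pi$ over a reference distribution $\mathcal G$. Under $\pi$, patients continue to visit according to their natural mechanism.

### 2.2 Assumptions

Given the past, the gap starting at $T_k$ has a law $pr_{s,z}$ that depends measurably on $(s,z)=(S_k,Z_k)$. Within a gap we restart the clock, write $Y_t$ for the condition and $X$ for the time to the next visit, and imagine $Y$ continuing beyond $X$ under the same action. Fix $\rho>0$.

**(A1)** Under $pr_{s,z}$, $Y_0=s$ and $Y$ is a progressively measurable, time-homogeneous strong Markov process with respect to a filtration $(\mathcal F_t)$. Its transition semigroup $(P^z_t)$ does not depend on $s$.

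**(A2)** $X=\inf\{t:\Lambda_t\ge\xi\}$, where $\xi$ is unit exponential and independent of $\mathcal F_\infty$. The cumulative hazard $\Lambda$ is adapted, nondecreasing, right-continuous and $[0,\infty]$-valued, with $\Lambda_0=0$. For some $\varepsilon_0>0$, $pr_{s,z}(X\ge\varepsilon_0)\ge\varepsilon_0$ for all $(s,z)$.

**(A3)** (Positivity) There are constants $\rho'>\rho$, $C_0$, $\bar g$ and measurable functions $g_z:\mathbb S\to[0,\bar g]$ such that, with $\Gamma_t=\int_0^tg_z(Y_y)\,dy$, the process $\Lambda-\Gamma$ is nondecreasing and
$$
E_{s,z}(e^{-\Gamma_t})\le C_0e^{-\rho't}\qquad\text{for all }s,z,t.
$$

The filtration may contain unrecorded determinants of visiting. Since $\Lambda$ may jump to infinity, (A2) covers scheduled appointments and visits triggered by crossing a symptom threshold.

Assumption (A3) holds with constant $g_z$ whenever the visit intensity is bounded below by a number larger than $\rho$. The general form also lets the intensity vanish in some states, as when healthy patients never attend. It implies $pr_{s,z}(X>t)\le C_0e^{-\rho't}$. Neither $g_z$ nor the reason for any visit is known to the analyst.

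A *model* is a family of laws satisfying (A1)–(A3) for the given $\rho$. Its observable part is the conditional law $q(\cdot\mid s,z)$ of $(X_{k+1},S_{k+1})$ given $(S_k,Z_k)=(s,z)$. For identification we take $q$ as known at every $(s,z)$, the usual overlap idealization. A quantity is *identified* at a model if it is the same in all models with the same $q$.

### 2.3 Comparisons with existing frameworks

The recorded process has the Markov structure used by Chen et al. (2026), including dependence on the previous gap. The two frameworks differ between visits, and neither contains the other. Theirs needs no latent Markov process, but excludes unrecorded fluctuation of the reward.

The distinction matters even under noninformative visits. If $R(T_{k+1})=r(S_{k+1})$, weighting by the inverse of a positive intensity conditional on $S_{k+1}$ gives a reward with the same mean as $r(S_{k+1})\int_0^{X_{k+1}}\gamma^t\,dt$. In our framework this amounts to carrying the next observation backward, as in the constant-reward approximation of Bradtke and Duff (1994). Section 4 computes the resulting bias.

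Compared with Markov-modulated Poisson models, (A2) and (A3) allow an additional hazard that depends arbitrarily on elapsed time, the last recorded state and the whole latent path. Identification comes from (A1): a state evolves in the same way whether or not it has just been recorded.

## 3. Off-policy evaluation

All proofs are in the Supplementary Material following Section 5.

### 3.1 Reformulation

Fix $z$ and suppress it where possible. Let $\mathcal H_c$ be the space of measurable functions on $[0,\infty)\times\mathbb S$ with
$$
\|f\|_c=\sup_{t,s}e^{-ct}|f(t,s)|<\infty,
$$
and put $\mathcal H=\bigcap_{c>\rho}\mathcal H_c$. We abbreviate $f(t,\cdot)$ to $f(t)$.

Call $h$ *harmonic* if $P_uh(t+u)=h(t)$ for all $t,u\ge0$. Call a reward $r$ *slow* if $r=h(0)$ for some harmonic $h\in\mathcal H$. Then $P_th(t)=r$, so $h(t)$ is the reward run backward for time $t$. For instance, if $P_tr=e^{-\kappa t}r$ with $0\le\kappa\le\rho$, then $r$ is slow and $h(t)=e^{\kappa t}r$.

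Define
$$
\mathcal Tf(t,s)=E_s\{f(t+X,Y_X)\},\qquad
\mathcal T_0f(t,s)=E_s\int_0^\infty g(Y_y)e^{-\Gamma_y}f(t+y,Y_y)\,dy.
$$
The operator $\mathcal T$ is determined by $q$. The operator $\mathcal T_0$ is unobservable and describes visits with hazard $\Gamma$ alone. The next lemma shows that the rest of the visit mechanism contributes only an injective factor.

**Lemma 1.** *Under (A1)–(A3), let $0<c<\rho'$. There is a bounded operator $\mathcal K$ on $\mathcal H_c$ such that*
$$
I-\mathcal T=(I-\mathcal K)(I-\mathcal T_0),\qquad \|f\|_c\le C\|(I-\mathcal K)f\|_c, \tag{3.1}
$$
*where $C$ depends only on $(c,\rho',C_0,\varepsilon_0)$. Moreover, for $f\in\mathcal H_c$ and $F=\mathcal T_0f$,*
$$
P_uF(t+u)-F(t)=\int_0^uP_y\big[g\{F(t+y)-f(t+y)\}\big]\,dy. \tag{3.2}
$$

### 3.2 Policy evaluation

Consider the linear equation
$$
h(t,s)=E\{h(t+X_{k+1},S_{k+1})\mid S_k=s,\ Z_k=z\},\qquad t\ge0,\ s\in\mathbb S. \tag{3.3}
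$$
It involves only recorded variables.

**Theorem 1.** *Suppose (A1)–(A3) hold.*

*(i) A function $h\in\mathcal H$ solves (3.3) if and only if it is harmonic for $(P^z_t)$. In particular, $q$ determines which rewards are slow.*

*(ii) Suppose $r$ is slow for every $z$. Let $h_z\in\mathcal H$ be any solution of (3.3) with $h_z(0)=r$, and set*
$$
\widetilde R_{k+1}=\int_0^{X_{k+1}}\gamma^t\,h_{Z_k}(X_{k+1}-t,\,S_{k+1})\,dt.
$$
*Then, for every policy $\pi$, $Q^\pi$ is identified as the unique bounded solution of*
$$
Q(s,z)=E\Big\{\widetilde R_{k+1}+\gamma^{X_{k+1}}\sum_{a}\pi(a\mid S_{k+1},X_{k+1})\,Q(S_{k+1},X_{k+1},a)\ \Big|\ S_k=s,\ Z_k=z\Big\}. \tag{3.4}
$$

*(iii) If, for every $z$, $r$ is within $\delta$ of a slow reward in the supremum norm, then the values in any two models with the same $q$ differ by at most $2\delta/\beta$.*

Thus $\widetilde R_{k+1}$ takes the place of the inverse-intensity-weighted reward. By part (i), the hypothesis of part (ii) is a property of the observed law, namely that (3.3) has a solution starting from $r$.

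When the whole semigroup can be run backward, the dynamics are identified and (3.3) is well posed. Operator norms below are induced by the supremum norm.

**Theorem 2.** *Suppose (A1)–(A3) hold and $(P_t)$ extends to a measurable group $(P_t)_{t\in\mathbb R}$ of signed kernels, with $\|P_{-t}\|\le Me^{\kappa t}$ for $t\ge0$ and some $0\le\kappa\le\rho$. Then $(P_t)$ is identified. For every bounded $r$, the only solution of (3.3) in $\mathcal H$ starting from $r$ is $h(t)=P_{-t}r$. For $\kappa<c<\rho'$ and every $h_1\in\mathcal H_c$ with $h_1(0)=r$,*
$$
\|h_1-h\|_c\le C\|h_1-\mathcal Th_1\|_c, \tag{3.5}
$$
*where $C$ depends only on $(c,\rho',C_0,\varepsilon_0,\bar g,M,\kappa)$.*

The constant does not depend on the size or dimension of the state space. Since the dynamics are recovered, one can also evaluate policies that replace natural visits by a prescribed recall schedule.

### 3.3 Necessity of the threshold

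For the rest of Section 3, let $\mathbb S=\{1,\ldots,d\}$, and let the gap laws and the target policy be free of the previous gap. Write $P^a_t=e^{tL_a}$. Functions are column vectors, distributions are row vectors, $\mathbf 1$ is the vector of ones, and $e_s$ is the $s$th unit vector.

Let $\mathcal E_a\subset\mathbb R^d$ be the spectral subspace of $L_a$ for the eigenvalues with real part at least $-\rho$. By the Jordan form, $\mathcal E_a$ is exactly the set of slow rewards.

Let $G_a$ have rows $E_{s,a}(\gamma^Xe_{Y_X}^\top)$, and let $\Pi_a=\operatorname{diag}\{\pi(a\mid s)\}$. Put
$$
v_a=(\beta I-L_a)^{-1}r,\qquad \omega_a=\mathcal G\Big(I-\sum_b\Pi_bG_b\Big)^{-1}\Pi_a.
$$
By the strong Markov property, the vector of expected discounted rewards within one gap is $(I-G_a)v_a$. Hence
$$
V^\pi=\sum_a\Pi_a\{(I-G_a)v_a+G_aV^\pi\},\qquad V^\pi(\mathcal G)=\sum_a\omega_a(I-G_a)v_a. \tag{3.6}
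$$

**Theorem 3.** *Fix generators $L_a$ with positive off-diagonal entries, a distribution $\mathcal G$, and a policy $\pi$ that uses each action in at least one state. The following are equivalent.*

*(a) $r\in\mathcal E_a$ for every $a$.*

*(b) $V^\pi(\mathcal G)$ is identified under every visit mechanism satisfying (A2) and (A3).*

*If (a) fails, then under Poisson visits with any rate slightly above $\rho$, the values compatible with $q$ contain an open interval.*

### 3.4 Asymptotic properties

Suppose we observe $n$ independent trajectories with nonrandom numbers of gaps $K_1,\ldots,K_n$. Actions follow a possibly unknown behavior policy. List the $N=\sum_lK_l$ transitions, trajectory by trajectory, as $O_i=(S_i,A_i,X_i',S_i')$. Limits are taken as $N\to\infty$, whether through $n$ or through the trajectory lengths.

Let $N_{sa}$ count the transitions with $(S_i,A_i)=(s,a)$, and let $\widehat E_{sa}$ denote the average over them. For a $d\times d$ matrix $B$, define $\widehat D_a(B)$ and $\widehat G_a$ by their rows,
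$$
e_s^\top\widehat D_a(B)=\widehat E_{sa}\big(e_{S'}^\top e^{-X'B}\big)-e_s^\top,\qquad
e_s^\top\widehat G_a=\widehat E_{sa}\big(\gamma^{X'}e_{S'}^\top\big).
$$
Write $D_a(B)$ for the population version of $\widehat D_a(B)$.

Choose $c\in(0,\rho)$. Let $\mathbb B$ be the compact set of real matrices with $\|B\|\le2dc$ whose eigenvalues have real parts in $[-c,\beta/2]$. Set
$$
\widehat L_a\in\arg\min_{B\in\mathbb B}\|\widehat D_a(B)\|,
$$
and obtain $\widehat V$ by substituting $(\widehat L_a,\widehat G_a)$ in the formula for $V^\pi(\mathcal G)$. If a cell is empty, set $\widehat V=0$.

Fix $0<\kappa<\rho$ and constants $M,\varepsilon_0,C_0,\bar g,\varpi$. Let $\mathcal M_N$ consist of the models with these constants, together with behavior policies and initial laws, for which
$$
\|e^{-tL_a}\|\le Me^{\kappa t}\quad(t\ge0,\ a\in\mathbb A),\qquad
pr\Big(\min_{s,a}N_{sa}<\varpi N\Big)\le\frac1{\varpi N}. \tag{3.7}
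$$
Define
$$
\epsilon_N(\kappa)=
\begin{cases}
N^{-1/2},&\rho>2\kappa,\\
(\log N/N)^{1/2},&\rho=2\kappa,\\
N^{-(1-\kappa/\rho)},&\kappa<\rho<2\kappa.
\end{cases}
$$

**Theorem 4.** *Fix any $\pi$ and $\mathcal G$.*

*(i) If $\kappa<c<\rho$, then $\|\widehat L_a-L_a\|$ and $|\widehat V-V^\pi(\mathcal G)|$ are $O_p\{\epsilon_N(\kappa)\}$, uniformly over $\mathcal M_N$.*

*(ii) Suppose $r$ is not constant, $M\ge2$, $C_0\ge1$, $\bar g\ge2\rho$, and $\varepsilon_0$ and $\varpi$ are sufficiently small. Then, for some $b>0$,*
$$
\liminf_{N\to\infty}\ \inf_{\widetilde V}\ \sup_{\mathcal M_N}\ pr\big\{|\widetilde V-V^\pi(\mathcal G)|\ge b\,\epsilon_N(\kappa)\big\}\ge\frac14,
$$
*where the infimum is over all estimators.*

The estimator needs only some number $c$ between $\kappa$ and $\rho$, and adapts to the regime. The lower bound uses only intensities between $\rho$ and $2\rho$.

For inference, let $\dot D_a$ be the derivative of $D_a$ at $L_a$. The proof below shows that it is invertible. There are therefore unique vectors $\theta_{sa}\in\mathbb R^d$ such that, for every $d\times d$ matrix $\Delta$,
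$$
\sum_se_s^\top\dot D_a[\Delta]\,\theta_{sa}=-\omega_a(I-G_a)(\beta I-L_a)^{-1}\Delta v_a. \tag{3.8}
$$

**Theorem 5.** *Fix a model satisfying the first condition in (3.7), with $2\kappa<\rho$ and $\kappa<c<\rho$. Suppose $N_{sa}/N\to p_{sa}>0$ in probability, for constants $p_{sa}$. Define*
$$
\varphi(s,a,x,j)=\frac1{p_{sa}}\Big[\omega_a(s)\big(\gamma^xe_j^\top-e_s^\top G_a\big)(V^\pi-v_a)+\big(e_j^\top e^{-xL_a}-e_s^\top\big)\theta_{sa}\Big]
$$
*and $\sigma^2=\sum_{s,a}p_{sa}E_{s,a}(\varphi^2)$. Then*
$$
N^{1/2}\{\widehat V-V^\pi(\mathcal G)\}=N^{-1/2}\sum_{i=1}^N\varphi(O_i)+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2),
$$
*and the plug-in estimator $N^{-1}\sum_i\widehat\varphi(O_i)^2$ is consistent for $\sigma^2$.*

*Suppose also that the generators have positive off-diagonal entries, and that visits have an intensity with values in a compact subset of $(\rho,\infty)$. Then $\sigma^2$ is the semiparametric efficiency bound under (A1)–(A3).*

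## 4. Examples

**A relapsing condition.** Suppose there is one action, $Y$ switches between $-1$ and $1$ at rate $\kappa/2$, and $r(s)=s$. If $\kappa\le\rho$, Theorem 1 shows that $\kappa$ is the only number in $[0,\rho]$ satisfying $E(e^{\kappa X_{k+1}}S_{k+1}\mid S_k)=S_k$ in both states. The imputed reward is
$$
\widetilde R_{k+1}=S_{k+1}\,\frac{e^{\kappa X_{k+1}}-e^{-\beta X_{k+1}}}{\beta+\kappa}.
$$
Under Poisson visits of rate $\lambda$, it is integrable exactly when $\lambda>\kappa$, and square integrable exactly when $\lambda>2\kappa$. Theorems 3 and 4 show that no other method avoids these two thresholds. The true value from state 1 is $1/(\beta+\kappa)$. Carrying the next observation backward multiplies it by $\lambda/(\lambda+\kappa)$.

**Progression with flares.** Let $Y$ take values in a Euclidean space, follow an invertible deterministic flow, and jump according to an arbitrary kernel at a state-dependent rate at most $\bar\nu$. The jump operator has norm at most $2\bar\nu$. The Dyson series of $P_t$ around the flow therefore converges for all real $t$ and defines a group with $\|P_{-t}\|\le e^{2\bar\nu t}$. If $2\bar\nu\le\rho$, Theorems 1 and 2 identify the dynamics and the value of every policy for every bounded reward, including time spent below a clinical threshold.

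**Diffusive fluctuation.** For Brownian motion on the circle, trigonometric polynomials of degree at most $(2\rho)^{1/2}$ are slow. Their values are identified exactly. For a real-analytic reward, Fourier truncation and Theorem 1(iii) confine the value to an interval of length $O\{\exp(-b\rho^{1/2})\}$ for some $b>0$.

## 5. Discussion

For a Markov outcome, dependence of visits on the unobserved outcome does not by itself prevent policy evaluation. What decides the matter is the speed of visits relative to the speed of the disease. A ratio of one suffices for identification, and a ratio above two permits regular inference.

The conclusions rest on two substantive assumptions. The Markov state must be recorded without error at visits. Positivity must hold throughout the gap, which excludes intensities that vanish in every state just after a visit. Theorems 1 and 2 hold on general state spaces, whereas necessity, minimax rates and efficiency are proved for finite chains. Inequality (3.5) provides a starting point for sieve estimation with continuous states. We have not determined the optimal rates there, or the rate at the boundary $\kappa=\rho$.

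## Supplementary Material

Throughout, $C$ and $b$ denote large and small positive constants that may change between lines. They never depend on $N$ or on a perturbation parameter.

### S1. Proof of Lemma 1

Let $\xi_0,\xi_1$ be independent unit exponentials, independent of $\mathcal F_\infty$. Put
$$
\tau_0=\inf\{t:\Gamma_t\ge\xi_0\},\qquad \tau_1=\inf\{t:\Lambda_t-\Gamma_t\ge\xi_1\}.
$$
Given $\mathcal F_\infty$, their minimum has survival function $e^{-\Lambda_t}$, so we may take $X=\tau_0\wedge\tau_1$. The time $\tau_0$ has conditional density $g(Y_t)e^{-\Gamma_t}$ and satisfies $pr_s(\tau_0>t)\le C_0e^{-\rho't}$. Thus $\mathcal T_0f(t,s)=E_sf(t+\tau_0,Y_{\tau_0})$. Define
$$
\mathcal Kf(t,s)=E_s\{f(t+\tau_1,Y_{\tau_1});\ \tau_1<\tau_0\}.
$$
The tail bound makes $\mathcal T$, $\mathcal T_0$ and $\mathcal K$ bounded on $\mathcal H_c$.

Given $\xi_1$, the time $\tau_1$ is a stopping time. Integrating out $\xi_0$ and applying the strong Markov property at $\tau_1$ gives
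$$
\begin{aligned}
E_s\{f(t+\tau_0,Y_{\tau_0});\tau_1<\tau_0\}
&=E_s\int_{\tau_1}^\infty g(Y_y)e^{-\Gamma_y}f(t+y,Y_y)\,dy\\
&=E_s\{e^{-\Gamma_{\tau_1}}\mathcal T_0f(t+\tau_1,Y_{\tau_1});\tau_1<\infty\}\\
&=\mathcal K\mathcal T_0f(t,s).
\end{aligned}\tag{S.1}
$$
Splitting according to which time comes first yields $\mathcal T=(\mathcal T_0-\mathcal K\mathcal T_0)+\mathcal K$. This is the factorization in (3.1).

Next take $c_1=(c+\rho')/2$ and $W(s)=E_s(e^{c_1\tau_0})$. Then $1\le W\le\bar W$ for a constant $\bar W$ depending only on $(c,\rho',C_0)$. Applying (S.1) to $f(t,s)=e^{c_1t}$ gives
$$
\begin{aligned}
&W(s)-E_s\{e^{c\tau_1}W(Y_{\tau_1});\tau_1<\tau_0\}\\
&\qquad=E_s(e^{c_1\tau_0};\tau_0\le\tau_1)+E_s\{(e^{c_1\tau_1}-e^{c\tau_1})W(Y_{\tau_1});\tau_1<\tau_0\}.
\end{aligned}
$$
Restricting both expectations to $\{X\ge\varepsilon_0\}$ bounds the right side below by
$$
\eta_0=\varepsilon_0\min(1,e^{c_1\varepsilon_0}-e^{c\varepsilon_0})>0.
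$$
So $\mathcal K$ has norm at most $1-\eta_0/\bar W$ for the norm $\sup_{t,s}|f(t,s)|/\{e^{ct}W(s)\}$. Comparing this norm with $\|\cdot\|_c$ proves the inequality in (3.1), with $C=\bar W^2/\eta_0$.

For (3.2), put
$$
\Psi_y=e^{\Gamma_y}\int_y^\infty g(Y_x)e^{-\Gamma_x}f(t+x,Y_x)\,dx.
$$
On bounded intervals, $\Psi$ is absolutely continuous and dominated by an integrable variable. It satisfies $\Psi_y'=g(Y_y)\{\Psi_y-f(t+y,Y_y)\}$. By the Markov property, $E_s(\Psi_y\mid\mathcal F_y)=F(t+y,Y_y)$. Integrating the derivative over $[0,u]$ and taking expectations proves (3.2). ∎

### S2. Proof of Theorem 1

Fix $c\in(\rho,\rho')$. If $h\in\mathcal H$ solves (3.3), then (3.1) gives $h=\mathcal T_0h$. The right side of (3.2) then vanishes, so $h$ is harmonic.

Conversely, let $h\in\mathcal H$ be harmonic, and take $0\le t<u$. The Markov property at $t$, followed by the strong Markov property at $X$ given $\xi$, yields
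$$
\begin{aligned}
E_s\{h(0,Y_t);X>t\}&=E_s\{h(u-t,Y_u);X>t\}\\
&=E_s\{h(X-t,Y_X);t<X\le u\}+E_s\{h(u-t,Y_u);X>u\}.
\end{aligned}
$$
The last term is $O\{e^{(c-\rho')u}\}$. Since $E_s(e^{cX})<\infty$, letting $u\to\infty$ gives
$$
E_s\{h(0,Y_t);X>t\}=E_s\{h(X-t,Y_X);X>t\}. \tag{S.2}
$$
By (A2), $X>0$ almost surely. Applying (S.2) with $t=0$ to the time shifts of $h$ gives (3.3). This proves (i).

Multiply (S.2) by $\gamma^t$ and integrate over $t$. If $h(0)=r$, we obtain
$$
E(\widetilde R_{k+1}\mid S_k=s,Z_k=z)=E_{s,z}\int_0^X\gamma^tr(Y_t)\,dt. \tag{S.3}
$$
Splitting the integral defining $Q^\pi$ at the first visit gives (3.4). The right side of (3.4) is a contraction in $Q$, because
$$
E_{s,z}(\gamma^X)\le1-\varepsilon_0(1-\gamma^{\varepsilon_0})<1. \tag{S.4}
$$
The same $h_z$ solves (3.3) in every model with the same $q$, so all these models share the equation (3.4). This proves (ii).

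For (iii), apply (S.3) to the slow approximations of $r$. The expected one-gap rewards in two models with the same $q$ then differ by at most $2\delta E_{s,z}(1-\gamma^X)/\beta$. If $Q_1,Q_2$ are their action-value functions, the bounded function $\Delta=|Q_1-Q_2|-2\delta/\beta$ therefore satisfies
$$
\Delta(s,z)\le E_{s,z}\Big\{\gamma^X\sum_a\pi(a\mid Y_X,X)\Delta(Y_X,X,a)\Big\}.
$$
By (S.4), $\Delta\le0$. ∎

### S3. Proof of Theorem 2

The function $P_{-t}r$ is harmonic and belongs to $\mathcal H$. Any solution of (3.3) starting from $r$ satisfies $P_th(t)=r$ by Theorem 1, and so equals it.

If another model has the same $q$ and semigroup $(\widetilde P_t)$, then $P_{-t}r$ is harmonic for that semigroup too. Thus $\widetilde P_tP_{-t}r=r$ for every bounded $r$, and $\widetilde P_t=P_t$.

For (3.5), let $\psi=(I-\mathcal T_0)h_1$. By (3.1), $\|\psi\|_c\le C\|h_1-\mathcal Th_1\|_c$. Use (3.2) at $t=0$ with $f=h_1$ and $F=h_1-\psi$, and apply $P_{-u}$. This gives
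$$
h_1(u)-P_{-u}r=\psi(u)-P_{-u}\psi(0)-\int_0^uP_{y-u}\{g\psi(y)\}\,dy.
$$
Hence $\|h_1-h\|_c\le\{1+M+M\bar g/(c-\kappa)\}\|\psi\|_c$. ∎

### S4. Proof of Theorem 3

For a fixed action, write $q_{sj}(t)$ for the density of $(X,Y_X)$ at $(t,j)$, starting from $s$. We use the following construction three times.

**Lemma 2.** *Let $L$ be a generator and $q$ a measurable matrix function. Let $U$ be locally absolutely continuous, with $U(0)=I$ and $U'=UL-q$ almost everywhere. Suppose $U_{sj}(t)>0$ for $t>0$, and the ratios $\lambda_{sj}(t)=q_{sj}(t)/U_{sj}(t)$ lie in a compact subset of $(\rho,\infty)$. Then the chain with generator $L$ and visit intensity $\lambda_{Y_0Y_t}(t)$ satisfies (A1)–(A3) and has observed density $q$.*

*Proof.* The bounds on the intensity give (A2), and (A3) with constant $g$. The probabilities $pr_s(X>t,Y_t=j)$ solve the forward equation
$$
U_{sj}'=(UL)_{sj}-\lambda_{sj}U_{sj},\qquad U(0)=I.
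$$
This linear system has bounded coefficients, so its solution is the given $U$. The observed density is $\lambda_{sj}U_{sj}=q_{sj}$. ∎

Theorem 1 shows that (a) implies (b). Suppose $r\notin\mathcal E_a$ for some $a$, and drop this subscript on $L$, $v$ and $\mathcal E$. Since $\mathcal E$ is invariant and $r=(\beta I-L)v$, we have $v\notin\mathcal E$.

Choose a row vector $\ell$ that vanishes on $\mathcal E$ and has $\ell v=1$. Then $\ell\mathbf 1=0$, and $\|\ell e^{tL}\|\le Ce^{-\lambda_1t}$ for some $\lambda_1>\rho$. Let visits under every action be Poisson with rate $\lambda\in(\rho,\lambda_1)$. For action $a$, this gives $U(t)=e^{-\lambda t}e^{tL}$ and $q=\lambda U$. Define
$$
L_\delta=L+\delta\mathbf 1\ell,\qquad
U_\delta(t)=U(t)+\delta\mathbf 1\int_0^te^{-\lambda x}\ell e^{(t-x)L}\,dx.
$$
For small $|\delta|$, $L_\delta$ is a generator. Since $U_\delta(t)\mathbf 1=e^{-\lambda t}\mathbf 1$, differentiation gives $U_\delta'=U_\delta L_\delta-q$, with the original $q$.

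Entrywise, we have
$$
|U_\delta(t)-U(t)|\le C|\delta|e^{-\lambda t}(t\wedge1),\qquad U(t)\ge be^{-\lambda t}(t\wedge1),
$$
the second bound because all transition rates are positive. Thus $q/U_\delta=\lambda\{1+O(\delta)\}$ uniformly. By Lemma 2, $L_\delta$ together with a suitable visit mechanism reproduces $q$. Leave the other actions unchanged.

The matrices $G_b$ and vectors $\omega_b$ depend only on $q$. Direct multiplication shows that $(\beta I-L_\delta)(v+\delta\mathbf 1/\beta)=r$. By (3.6), the value therefore changes by exactly
$$
\frac\delta\beta\,\omega_a(I-G_a)\mathbf 1=\frac{\delta\,\omega_a\mathbf 1}{\lambda+\beta}.
$$
Every $G_b$ has positive entries and $\Pi_a\ne0$, so $\omega_a\mathbf 1>0$. Varying $\delta$ gives an open interval of values. ∎

### S5. Proof of Theorem 4

#### Upper bound

Fix an action and suppress it. The eigenvalues of $L$ have real parts in $[-\kappa,0]$, so $\|L\|\le2|\operatorname{tr}L|\le2d\kappa$. Hence $L$ is an interior point of $\mathbb B$. By Theorem 1, $D(L)=0$.

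Fix $c'\in(c,\rho)$. Let $\mathcal C$ be the boundary of the rectangle with real parts in $[-c',\beta]$ and imaginary parts in $[-2dc-1,2dc+1]$. By compactness, $(\mu I-B)^{-1}$ is bounded over $\mu\in\mathcal C$ and $B\in\mathbb B$. Cauchy's formula gives
$$
e^{-xB}=\frac1{2\pi\mathrm i}\oint_{\mathcal C}e^{-\mu x}(\mu I-B)^{-1}\,d\mu. \tag{S.5}
$$
In particular, $\|e^{-xB}\|\le Ce^{c'x}$ and $\|e^{-xB}-e^{-xL}\|\le Ce^{c'x}\|B-L\|$.

*Step 1: a global inequality.* For a vector $f$ and $h_1(t)=e^{-tB}f$, we have $(\mathcal T-I)h_1(t)=D(B)e^{-tB}f$. Applying (3.5) with exponent $c'$ yields
$$
\sup_{t\ge0}e^{-c't}\|e^{-tB}-e^{-tL}\|\le C\|D(B)\|.
$$
The proof of (3.5) uses $\rho'$ only through the tail bound in (A3), which also holds with exponent $\rho$. So $C$ is uniform over $\mathcal M_N$.

The Laplace transform of $e^{-tB}-e^{-tL}$ at $\mu=c'+1$ is $(\mu I+B)^{-1}(L-B)(\mu I+L)^{-1}$. It follows that
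$$
\|B-L\|\le C\|D(B)\|\qquad\text{for all }B\in\mathbb B. \tag{S.6}
$$

*Step 2: empirical averages.* Put $t_N=\rho^{-1}\log N$ and, for $0<\alpha<\rho$,
$$
J_\alpha=\int_1^{t_N}e^{(2\alpha-\rho)t}\,dt.
$$
For large $N$, direct integration gives
$$
(J_\alpha/N)^{1/2}\asymp\epsilon_N(\alpha),\qquad NJ_\alpha\ge be^{2\alpha t_N}. \tag{S.7}
$$
Suppose $|\phi(x,j)|\le e^{\alpha x}$. The variables $1(S_i=s,A_i=a)\{\phi(X_i',S_i')-E_{s,a}\phi\}$ are martingale differences. Split $\phi$ at $x=t_N$. By the tail bound on $X$, the lower part has second moment at most $CJ_\alpha$, and the upper part has absolute mean at most $Ce^{(\alpha-\rho)t_N}$. Orthogonality for the first part and the triangle inequality for the second give
$$
E\Big|\frac{N_{sa}}N(\widehat E_{sa}-E_{s,a})\phi\Big|\le C\{(J_\alpha/N)^{1/2}+N^{\alpha/\rho-1}\}\le C\epsilon_N(\alpha). \tag{S.8}
$$
With (3.7), this shows that $\|\widehat D(L)\|=O_p\{\epsilon_N(\kappa)\}$ uniformly.

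*Step 3: conclusion.* Let $\Xi(\mu)$ have rows $(\widehat E_{sa}-E_{s,a})(e^{-\mu X'}e_{S'}^\top)$. By (S.5) and the resolvent identity, for all $B\in\mathbb B$,
$$
\|\widehat D(B)-D(B)-\widehat D(L)\|\le\eta_N\|B-L\|,\qquad
\eta_N=C\oint_{\mathcal C}\|\Xi(\mu)\|\,|d\mu|. \tag{S.9}
$$
Applying (S.8) with $\alpha=c'$, then Fubini's theorem and (3.7), gives $\eta_N=o_p(1)$ uniformly. Since $\|\widehat D(\widehat L)\|\le\|\widehat D(L)\|$, (S.6) and (S.9) imply
$$
\|\widehat L-L\|\le C\{2\|\widehat D(L)\|+\eta_N\|\widehat L-L\|\}.
$$
This proves the rate for $\widehat L$. Bounded martingale differences give $\widehat G-G=O_p(N^{-1/2})$ uniformly. By (S.4) and the resolvent bound, (3.6) is Lipschitz near the true arguments, with a uniform constant. This proves (i).

#### Lower bound

We construct two models whose observed densities agree outside $[1,t_N]$.

*Step 1: the dynamics.* Let $\nu$ be the uniform distribution. Choose a row vector $w$ with $w\mathbf 1=0$ and $wr=1$. Under every action, use the generator
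$$
L_\delta=\kappa\{\mathbf 1(\nu+\delta w)-I\}.
$$
For all real $t$, $e^{tL_\delta}=e^{-\kappa t}I+(1-e^{-\kappa t})\mathbf 1(\nu+\delta w)$. Thus $\|e^{-tL_\delta}\|\le2e^{\kappa t}$ for $t\ge0$ and small $\delta$. For every policy and visit mechanism, the value is
$$
\mathcal G(\beta I-L_\delta)^{-1}r=\frac{\mathcal Gr}{\beta+\kappa}+\frac{\kappa(\nu r+\delta)}{\beta(\beta+\kappa)}. \tag{S.10}
$$

*Step 2: the perturbation.* Put $\alpha=\min(\kappa,\rho-\kappa)/2$ and
$$
\chi(t)=e^{-\alpha(t_N-t)_+},\quad \lambda(t)=\rho\{1+\chi(t)/2\},\quad
\bar F(t)=e^{-\int_0^t\lambda},\quad H(t)=e^{\kappa t}\bar F(t).
$$
Since $\int_0^{t_N}\chi\le1/\alpha$, we have $\bar F(t)\asymp e^{-\rho t}$ on $[0,t_N]$. Also $\int_0^\infty H\asymp1$. For a small constant $\eta>0$, define
$$
f(t)=\eta(NJ_\kappa)^{-1/2}e^{\kappa t}1(1\le t\le t_N),\qquad
\delta=\frac{\int_0^\infty Hf}{\kappa\int_0^\infty H}.
$$
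Then $\delta\asymp\eta(J_\kappa/N)^{1/2}\asymp\eta\epsilon_N(\kappa)$. By the choice of $\delta$, the following two expressions agree:
$$
m(t)=\frac1{H(t)}\int_0^tH(\kappa\delta-f)=\frac1{H(t)}\int_t^\infty H(f-\kappa\delta). \tag{S.11}
$$
This function satisfies $m(0)=0$ and $m'=(\lambda-\kappa)m+\kappa\delta-f$.

By (S.7), $0\le f\le C\eta\chi$. For $x\ge t$,
$$
H(x)/H(t)\le e^{-(\rho-\kappa)(x-t)},\qquad \chi(x)/\chi(t)\le e^{\alpha(x-t)}.
$$
Hence $H(t)^{-1}\int_t^\infty Hf\le C\eta\chi(t)$. At $t=0$ this gives $\delta\le C\eta\chi(0)$, and $\chi$ is nondecreasing. Using the first form in (S.11) for $t<1$ and the second for $t\ge1$, we obtain
$$
|m(t)|+f(t)\le C\eta\chi(t)(t\wedge1). \tag{S.12}
$$

*Step 3: the visit mechanisms.* The first model has generator $L_0$ and deterministic intensity $\lambda(t)$. Thus $U_0=\bar Fe^{tL_0}$ and $q_0=\lambda U_0$. For the second, set
$$
U_1=U_0+\bar Fm\,\mathbf 1w,\qquad q_1=q_0+\bar Ff\,\mathbf 1w.
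$$
The identities $U_0\mathbf 1=\bar F\mathbf 1$ and $wL_\delta=-\kappa w$, together with the equation for $m'$, give $U_1'=U_1L_\delta-q_1$.

Entrywise, $U_0\ge b\bar F(t)(t\wedge1)$. For small $\eta$, (S.12) therefore gives $U_1\ge U_0/2$ and
$$
\Big|\frac{q_{1,sj}}{U_{1,sj}}-\lambda\Big|=\frac{\bar F\,|f-\lambda m|\,|w_j|}{U_{1,sj}}\le\frac{\rho\chi}4.
$$
Both intensities thus lie in $[\rho\{1+\chi(0)/4\},2\rho]$. Lemma 2 realizes the second model. Both models satisfy (A2) for small fixed $\varepsilon_0$, and (A3) with $C_0=1$ and $\bar g=2\rho$.

Use uniform initial states and a uniform behavior policy. In both models $\int_1^2q_{sj}(t)\,dt\ge b$. Hence each state-action pair has conditional probability at least some $p_0>0$, given the earlier pairs. Chebyshev's inequality for martingales gives $pr(N_{sa}<p_0N/2)\le1/(p_0^2N)$. So (3.7) holds for small $\varpi$.

*Step 4: testing.* For each starting state, the Kullback–Leibler divergence of one transition is at most
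$$
\sum_j\int\frac{(q_{1,sj}-q_{0,sj})^2}{q_{0,sj}}\le C\int\bar Ff^2\le\frac{C\eta^2}N.
$$
By the chain rule, the divergence between the two samples is at most $C\eta^2$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator therefore errs by at least half the difference of the two values with probability at least $1/4$ in one of the models. By (S.10), that difference is of order $\epsilon_N(\kappa)$. ∎

### S6. Proof of Theorem 5

*Expansion.* Fix an action. By (S.5), $D$ is smooth near $L$. By (S.6), its derivative $\dot D$ is injective, and hence invertible. The argument of Section S5 gives $\widehat D(L)=O_p(N^{-1/2})$ and $\widehat L-L=O_p(N^{-1/2})$. By (S.9), whenever $B-L=O_p(N^{-1/2})$,
$$
\widehat D(B)=\widehat D(L)+\dot D[B-L]+o_p(N^{-1/2}).
$$
The matrix $B^*=L-\dot D^{-1}[\widehat D(L)]$ lies in $\mathbb B$ with probability tending to one, and $\widehat D(B^*)=o_p(N^{-1/2})$. The minimizer therefore also satisfies $\widehat D(\widehat L)=o_p(N^{-1/2})$, so
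$$
\dot D[\widehat L-L]=-\widehat D(L)+o_p(N^{-1/2}).
$$

Differentiating (3.6) gives
$$
dV^\pi(\mathcal G)=\sum_a\omega_a\big\{dG_a\,(V^\pi-v_a)+(I-G_a)(\beta I-L_a)^{-1}\,dL_a\,v_a\big\}. \tag{S.13}
$$
Together with (3.8), this yields the stated expansion.

The variables $\varphi(O_i)$ are martingale differences with finitely many possible conditional laws. Each law has finite variance because $2\kappa<\rho$, so the conditional Lindeberg condition holds. The average conditional variance converges to $\sigma^2$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives asymptotic normality.

For the variance estimator, differentiating (S.5) shows that the derivative of $\widehat D$ at $\widehat L$ converges in probability to $\dot D$. Thus all estimated coefficients in $\varphi$ are consistent. Choose $c_2\in(\kappa,\rho/2)$. A smaller contour gives $\|e^{-xB}-e^{-xL}\|\le Ce^{c_2x}\|B-L\|$ for $B$ near $L$. Since $N^{-1}\sum_ie^{2c_2X_i'}=O_p(1)$, we get $N^{-1}\sum_i\{\widehat\varphi(O_i)-\varphi(O_i)\}^2=o_p(1)$. The martingale weak law applied to $\varphi^2$ then proves consistency.

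*Efficiency.* We show that every bounded perturbation of the observed law is realized by a model. Let $f(s,a,x,j)$ be bounded with $E_{s,a}f=0$, and put $q_\eta=(1+\eta f)q$ entrywise. For each action, the map
$$
B\mapsto\int_0^\infty q_\eta(x)e^{-xB}\,dx-I
$$
is smooth near $L$, jointly with $\eta$, and preserves the subspace $\{B:B\mathbf 1=0\}$. At $\eta=0$ its derivative is injective on that subspace. The implicit function theorem gives a smooth root $L_\eta=L+O(\eta)$ with zero row sums. It is a generator for small $\eta$. Define
$$
U_\eta(t)=e^{tL_\eta}-\int_0^tq_\eta(x)e^{(t-x)L_\eta}\,dx=\int_t^\infty q_\eta(x)e^{(t-x)L_\eta}\,dx.
$$
The two forms agree because $L_\eta$ is a root, and $U_\eta'=U_\eta L_\eta-q_\eta$. By the strong Markov property, $U_{0,sj}(t)=pr_s(X>t,Y_t=j)$.

For $t\le1$, the first form gives $\|U_\eta(t)-U_0(t)\|\le C|\eta|t$. For all $t$, the second form and the lower bound on the intensity give
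$$
|U_{\eta,sj}(t)-U_{0,sj}(t)|\le C|\eta|E_s\{e^{c'(X-t)};X>t\}\le C|\eta|\,pr_s(X>t).
$$
Let $\lambda_+$ be an upper bound on the intensity, and put $y=t\wedge1$. Conditioning at time $t-y$ gives
$$
U_{0,sj}(t)\ge e^{-\lambda_+y}\{U_0(t-y)e^{yL}\}_{sj}\ge b\,y\,pr_s(X>t).
$$
Since $pr_s(X>t)\ge e^{-\lambda_+}$ for $t\le1$, these bounds imply $U_\eta/U_0=1+O(\eta)$ uniformly. The ratio $q/U_0$ is a conditional mean of the true intensity, so it lies in a compact subset of $(\rho,\infty)$. The same is then true of $q_\eta/U_\eta$ for small $\eta$, and Lemma 2 realizes $(L_\eta,q_\eta)$ as a model.

Keep the behavior policy and initial laws fixed, and write $\langle f_1,f_2\rangle=\sum_{s,a}p_{sa}E_{s,a}(f_1f_2)$. At $\eta=N^{-1/2}$, the log likelihood ratio is
$$
N^{-1/2}\sum_if(O_i)-\tfrac12\langle f,f\rangle+o_p(1).
$$
These submodels are therefore locally asymptotically normal. By implicit differentiation, (3.8) and (S.13), the derivative of the value at $\eta=0$ is $\langle\varphi,f\rangle$.

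The bounded, conditionally centered functions form a linear space whose closure contains $\varphi$. By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of every regular estimator is $\mathcal N(0,\sigma^2)$ convolved with another law. By Le Cam's third lemma and the expansion above, $\widehat V$ is regular along these submodels and attains the bound. ∎

## References

Ben-Ari, I. and B. Forghani (2019). On transformations of Markov chains and Poisson boundary. *arXiv:1909.11217*.

Bradtke, S. and M. Duff (1994). Reinforcement learning methods for continuous-time Markov decision problems. *Advances in Neural Information Processing Systems 7*, 393–400.

Chen, X., W. Lu, S. Yang, and D. Bandyopadhyay (2026). Off-policy evaluation with irregularly-spaced, outcome-dependent observation times. *Statistica Sinica*, doi:10.5705/ss.202026.0176.

Cook, R. J. and J. F. Lawless (2021). Independence conditions and the analysis of life history studies with intermittent observation. *Biostatistics 22*, 455–481.

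Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. *arXiv:2610.09234*.

Duffie, D. and P. Glynn (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica 72*, 1773–1808.

Grüger, J., R. Kay, and M. Schumacher (1991). The validity of inferences based on incomplete observations in disease state models. *Biometrics 47*, 595–605.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

Hansen, L. P. and J. A. Scheinkman (1995). Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica 63*, 767–804.

Kallus, N. and M. Uehara (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research 70*, 3282–3302.

Kessler, M. and M. Sørensen (1999). Estimating equations based on eigenfunctions for a discretely observed diffusion process. *Bernoulli 5*, 299–314.

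Kwaśnicki, M. (2020). Random walks are determined by their trace on the positive half-line. *Annales Henri Lebesgue 3*, 1389–1397.

Lange, J. M., R. A. Hubbard, L. Y. T. Inoue, and V. N. Minin (2015). A joint model for multistate disease processes and random informative observation times, with applications to electronic medical records data. *Biometrics 71*, 90–101.

Lin, H., D. O. Scharfstein, and R. A. Rosenheck (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *Journal of the Royal Statistical Society, Series B 66*, 791–813.

Shi, C., S. Zhang, W. Lu, and R. Song (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *Journal of the Royal Statistical Society, Series B 84*, 765–793.

Smith, B. B., Y. Gao, S. Yang, R. Varadhan, A. J. Apter, and D. O. Scharfstein (2024). Semi-parametric sensitivity analysis for trials with irregular and informative assessment times. *Biometrics 80*(4).

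Sokolov, K. O. (2026). Markovization of randomized stopping times. *arXiv:2609.24652*.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wald, A. (1944). On cumulative sums of random variables. *Annals of Mathematical Statistics 15*, 283–296.

Wei, Z., A. Qu, and R. Miao (2026). Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. *arXiv:2606.20206*.
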